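# Short Proofs for the Finite-Time Analysis of Suboptimal Online Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that only approximates a benchmark policy may pay for the approximation in closed-loop cost. Karapetyan, Balta, Iannelli and Lygeros bounded this loss by a weighted pathlength of the suboptimal trajectory. Their bound applies when the benchmark is Lipschitz and yields exponential incremental input-to-state stability, the suboptimal input converges linearly to the benchmark input, and the costs and the input channel are Lipschitz. We derive it, with the same constant, from a single dissipation inequality. We also give a Lyapunov-free proof of their criterion for the stability hypothesis. On a bounded invariant set, uniform exponential stability of Lipschitz dynamics suffices, provided the Jacobian is uniformly Lipschitz near the equilibrium. The new proof gives explicit constants and preserves the decay rate.

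*Index Terms:* nonlinear systems, incremental stability, dissipativity, predictive control.

## I. Introduction

Optimization-based controllers often have to act before their solver has converged. A common remedy is to run a few iterations per timestep, warm-started at the previous input. Each resulting error then propagates in two ways: it displaces the state, and it spoils the next warm start. A finite-time performance guarantee has to account for both.

Karapetyan, Balta, Iannelli and Lygeros [1] provide such a guarantee for nonlinear time-varying systems. Their main theorem [1, Thm. 1] bounds the excess cost over a benchmark whose closed loop is exponentially incrementally input-to-state stable (E-δ-ISS). A companion result [1, Thm. 7, Cor. 2] reduces this hypothesis to exponential stability, for Lipschitz dynamics on a compact set that are smooth near the equilibrium. This note addresses two questions.

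1. *Can the cost bound be checked one timestep at a time?*
2. *Can the stability criterion be proved without converse Lyapunov theorems or contraction metrics?*

Both answers are positive. Our contributions are as follows.

a) *We prove the bound of [1, Thm. 1] from one dissipation inequality,* under the hypotheses used in its original proof (Assumptions 1–4 and Remark 1). That proof is elementary, but it bounds three accumulated errors in three lemmas, by unrolling a time-varying recursion, rearranging double sums and applying a Cauchy product inequality. Ours needs none of these steps.

b) *We prove the stability criterion by comparing the difference of two solutions with the linearization at the origin,* under the same regularity conditions (Assumption 5). The route in [1] uses converse Lyapunov theorems for the origin and for the diagonal, a time-varying Lyapunov equation, a local contraction theorem and an entry-time argument. These are replaced by one scalar recursion and one telescoping sum, and the decay rate no longer deteriorates.

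Storage functions go back to Willems [2]. Telescoping one-step inequalities are standard in the performance analysis of model predictive control (MPC) [3] and of gradient methods [4]. The closest precedent for a) is the work of Zanelli, Tran-Dinh and Diehl [5], who dominate the plant and the optimizer by a two-dimensional positive system and give it a linear Lyapunov function. Their goal is asymptotic stability. We use the same device with time-varying weights to compare the costs of two trajectories. The one-step estimates that we feed into it are those of [1]. Other ways of passing from per-step input errors to closed-loop performance use perturbation bounds [6], incremental gain stability [7], or the regularity of value functions [8].

Concerning b), the passage from convergence to asymptotic incremental stability on compact sets is studied in [9], [10]. For smooth continuous-time systems, exponential stability is related to that of first-order approximations in [11], [12]. Our two tools are classical: Bellman's estimate for summable perturbations of a stable linear system [13], and the telescoping of local errors known in numerical analysis as Lady Windermere's fan [14]. The simplification comes from observing that one remainder estimate holds on the whole domain, including where the dynamics are non-smooth.

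Section II fixes the setting and Section III proves the cost bound. Section IV proves the stability criterion, and Section V applies both results to linear MPC. Sections III and IV are self-contained.

*Notation:* $\mathbb N=\{0,1,\dots\}$. The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\|x\|_P^2=x^\top Px$. The closed ball of radius $r$ about the origin is $\mathcal B(r)$. Empty sums are zero and empty products are the identity.

## II. Preliminaries and Problem Setup

The plant and the cost over a horizon $T\ge1$ are

$$x_{k+1}=f_0(k,x_k)+g(k,x_k,u_k),\qquad k\in\mathbb N,\tag{1}$$

$$J_T=F_T(x_T)+\sum_{k=0}^{T-1}c_k(x_k,u_k),\tag{2}$$

with $x_k\in\mathbb R^n$ and $u_k\in\mathcal U\subseteq\mathbb R^m$. Two policies with values in $\mathcal U$ are run from the same initial state $x_0^\star=x_0$.

**Benchmark dynamics:** The policy $\mu^\star$ applies $u_k^\star=\mu_k^\star(x_k^\star)$, so that

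$$x_{k+1}^\star=f(k,x_k^\star),\qquad f(k,x):=f_0(k,x)+g(k,x,\mu_k^\star(x)).\tag{3}$$

We let $\mathcal D^\star$ be a forward invariant set of (3).

**Suboptimal dynamics:** The policy $\mu$ applies inputs $u_k$, and its trajectory obeys

$$x_{k+1}=f(k,x_k)+w_k,\qquad w_k:=g(k,x_k,u_k)-g(k,x_k,\mu_k^\star(x_k)).\tag{4}$$

This trajectory is assumed to start and remain in a set $\mathcal D^\mu\subseteq\mathcal D^\star$.

The suboptimality gap is $\mathcal R_T^\mu(x_0):=J_T(x_0,\mu)-J_T(x_0,\mu^\star)$.

**Definition 1.** The dynamics $f$ are *E-δ-ISS* in a forward invariant set $\mathcal D$, with constants $c_0,c_w>0$, rate $\rho\in(0,1)$ and radius $r_w>0$, if

$$\|x_k-y_k\|\le c_0\rho^k\|x_0-y_0\|+c_w\sum_{i=0}^{k-1}\rho^{k-i-1}\|w_i\|,\qquad k\in\mathbb N,\tag{5}$$

for all sequences in $\mathcal D$ with $x_{k+1}=f(k,x_k)$, $y_{k+1}=f(k,y_k)+w_k$ and $w_k\in\mathcal B(r_w)$.

**Assumption 1** (Benchmark Policy).

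i. Every $\mu_k^\star$ is $L$-Lipschitz on $\mathcal D^\star$.

ii. $\|\mu_k^\star(x)-\mu_{k-1}^\star(x)\|\le a_k$ for all $x\in\mathcal D^\star$ and $k\ge1$.

iii. The dynamics (3) are E-δ-ISS in $\mathcal D^\star$, with a radius that covers the disturbances in (4).

**Assumption 2** (Suboptimal Policy). For some $u_{-1}=\nu\in\mathcal U$ and some $\eta_k\in[0,1)$,

$$\|u_k-\mu_k^\star(x_k)\|\le\eta_k\|u_{k-1}-\mu_k^\star(x_k)\|,\qquad k\in\mathbb N.$$

**Assumption 3** (Input Channel). The map $g(k,x,\cdot)$ is $L_u$-Lipschitz for all $k\in\mathbb N$ and $x\in\mathcal D^\mu$.

**Assumption 4** (Costs). For all $x,y$ in a set containing both trajectories, all $u,v\in\mathcal U$ and all $k$,

$$|c_k(x,u)-c_k(y,v)|\le M_x\|x-y\|+M_u\|u-v\|,\qquad |F_T(x)-F_T(y)|\le M_x\|x-y\|.$$

**Remark 1.** We state the hypotheses as the proof in [1] uses them. This differs from their printed form in three places.

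- The printed $a_k$ compares times $k$ and $k+1$, whereas the proof of [1, Lemma 1] uses it for times $k-1$ and $k$.
- The Lipschitz condition on the costs is printed on $\mathcal D^\mu$, but is also applied at the benchmark states.
- The requirement $w_k\in\mathcal B(r_w)$ enters in the proof of [1, Lemma 2], where $r_w$ is chosen accordingly.

The Appendix shows that the bound is false if any one of these three readings is dropped.

## III. Suboptimality Gap Analysis

As in [1], let $\delta u_0:=\nu-\mu_0^\star(x_0)$, $\delta x_k:=x_k-x_{k-1}$ and

$$\tilde\eta_k:=\sum_{i=k}^{T-1}\prod_{j=k}^{i}\eta_j,\qquad\text{equivalently}\qquad \tilde\eta_k=\eta_k(1+\tilde\eta_{k+1}),\quad\tilde\eta_T=0.$$

The vectors $a,\Delta,\tilde\eta\in\mathbb R^{T-1}$ have entries $a_k$, $\|\delta x_k\|$ and $\tilde\eta_k$ for $k=1,\dots,T-1$. The pathlength is $\mathcal S_T:=\|\Delta\|_1$.

### A. Upper Bound

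**Theorem 1** ([1, Thm. 1]). *Under Assumptions 1–4,*

$$|\mathcal R_T^\mu(x_0)|\le\bar M\left(\tilde\eta_0\|\delta u_0\|+(a+L\Delta)^\top\tilde\eta\right),\qquad \bar M:=M_u+\frac{c_wL_u(M_uL+M_x)}{1-\rho}.\tag{6}$$

With the constants and the initialization term suppressed, this is the estimate written $\mathcal O((a+\Delta)^\top\tilde\eta)$ in [1].

*Proof.* Let $e_k:=\|u_k-\mu_k^\star(x_k)\|$ for $k\ge0$, and $e_{-1}:=0$. Let $b_0:=\|\delta u_0\|$, and $b_k:=a_k+L\|\delta x_k\|$ for $k\ge1$. By Assumptions 1.i–ii, $\|\mu_k^\star(x_k)-\mu_{k-1}^\star(x_{k-1})\|\le b_k$ for $k\ge1$. Assumption 2 therefore gives

$$e_k\le\eta_k(e_{k-1}+b_k),\qquad k\ge0.\tag{7}$$

Since $\|w_k\|\le L_ue_k$, the estimate (5) gives $\|x_k-x_k^\star\|\le z_k$, where

$$z_0:=0,\qquad z_{k+1}:=\rho z_k+c_wL_ue_k.\tag{8}$$

Put $\kappa:=(M_uL+M_x)/(1-\rho)$, so that $\bar M=M_u+\kappa c_wL_u$. As $\|u_k-u_k^\star\|\le e_k+Lz_k$, Assumption 4 gives

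$$q_k:=|c_k(x_k,u_k)-c_k(x_k^\star,u_k^\star)|\le(1-\rho)\kappa z_k+M_ue_k.\tag{9}$$

Consider the storage function

$$V_k:=\kappa z_k+\bar M\tilde\eta_ke_{k-1}.$$

For $0\le k<T$, using (8) and (9) and then (7),

$$q_k+V_{k+1}\le\kappa z_k+\bar M(1+\tilde\eta_{k+1})e_k\le V_k+\bar M\tilde\eta_kb_k.\tag{10}$$

We have $V_0=0$, and the terminal costs differ by at most $M_xz_T\le V_T$. Summing (10) yields

$$|\mathcal R_T^\mu(x_0)|\le\sum_{k=0}^{T-1}q_k+V_T\le\bar M\sum_{k=0}^{T-1}\tilde\eta_kb_k,$$

which is (6). ∎

**Corollary 1.** *If Assumptions 1–4 hold and $\eta_k\le\eta<1$ for all $k$, then*

$$|\mathcal R_T^\mu(x_0)|\le\frac{\bar M\eta}{1-\eta}\left(\|\delta u_0\|+\|a\|_1+L\mathcal S_T\right).$$

*Proof.* Every $\tilde\eta_k$ is at most $\eta+\eta^2+\dots=\eta/(1-\eta)$. ∎

### B. Interpretation of the Storage Function

The quantity $V_k$ bounds the cost that past errors can still cause. Its first term covers the displaced state, and its second covers the spoiled warm start. By (10), this reserve pays for the stage cost difference. It needs replenishing only at initialization and when the target $\mu_k^\star(x_k)$ moves.

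The weights need not be guessed. For a candidate $V_k=\kappa z_k+\theta_ke_{k-1}$, matching the coefficients of $z_k$ and $e_{k-1}$ gives

$$\kappa=M_uL+M_x+\rho\kappa,\qquad \theta_k=\eta_k(M_u+\kappa c_wL_u+\theta_{k+1}).$$

With $\theta_T=0$, these equations produce both $\bar M$ and $\tilde\eta$.

If the benchmark starts from another state $x_0^\star\in\mathcal D^\star$, the same proof applies with $z_0=c_0\|x_0-x_0^\star\|$. The bound then gains the term $V_0=\kappa z_0$.

## IV. From Exponential Stability to E-δ-ISS

We turn to the verification of Assumption 1.iii. Consider

$$x_{k+1}=f(k,x_k),\qquad f(k,\cdot):\mathcal D\to\mathcal D,\quad\mathcal D\subseteq\mathbb R^n,\tag{11}$$

and let $\phi(k,j,\xi)$ be the state at time $k$ of the solution that equals $\xi$ at time $j\le k$.

**Assumption 5** (Local Behavior). We have $f(k,0)=0$ for all $k$, and $\mathcal B(r)\subseteq\mathcal D\subseteq\mathcal B(r_d)$ for some $r,r_d>0$. Moreover, every $f(k,\cdot)$ is

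i. $L_f$-Lipschitz on $\mathcal D$,

ii. differentiable on $\mathcal B(r)$, with an $L_J$-Lipschitz Jacobian there.

This is the setting of [1, Sec. IV], with $\mathcal B(r)$ a ball inside the region of smoothness. The set $\mathcal D$ need not be closed or convex.

### A. Preliminaries on Incremental Stability

**Definition 2.** Let $d,C>0$ and $\lambda,\rho\in(0,1)$. The system (11) is *uniformly exponentially stable* in $\mathcal D$ with constants $(d,\lambda)$ if

$$\|\phi(k,j,\xi)\|\le d\lambda^{k-j}\|\xi\|.\tag{12}$$

It is *uniformly exponentially incrementally stable* in $\mathcal D$ with constants $(C,\rho)$ if

$$\|\phi(k,j,\xi)-\phi(k,j,\zeta)\|\le C\rho^{k-j}\|\xi-\zeta\|.\tag{13}$$

Both inequalities are required for all $k\ge j\ge0$ and $\xi,\zeta\in\mathcal D$.

The following lemma contains [1, Thm. 6] and does not require Assumption 5.

**Lemma 1.** *If (13) holds, then (11) is E-δ-ISS in $\mathcal D$ with $c_0=c_w=C$, rate $\rho$ and any radius.*

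*Proof.* For sequences as in Definition 1, $\phi(k,i,y_i)=\phi(k,i+1,f(i,y_i))$. Telescoping gives

$$y_k-x_k=\big[\phi(k,0,y_0)-\phi(k,0,x_0)\big]+\sum_{i=0}^{k-1}\big[\phi(k,i+1,y_{i+1})-\phi(k,i+1,f(i,y_i))\big].$$

All state arguments lie in $\mathcal D$, and $y_{i+1}-f(i,y_i)=w_i$. Applying (13) to each bracket gives (5). ∎

**Remark 2.** Suppose (5) holds from every initial time with the same constants, but only for some small radius. Setting $w=0$ gives (13) with $C=c_0$. By Lemma 1, Theorem 1 then holds without the radius condition, with $c_0$ in place of $c_w$.

### B. Main Results

**Theorem 2** (cf. [1, Thm. 7]). *Let Assumption 5 hold, and let (11) be uniformly exponentially stable in $\mathcal D$ with constants $(d,\lambda)$. Then it is uniformly exponentially incrementally stable in $\mathcal D$ with constants $(C,\lambda)$, where*

$$C:=d\exp\left(\frac{d^2Kr_d}{\lambda(1-\lambda)}\right),\qquad K:=\max\left\{L_J,\frac{2L_f}{r}\right\}.\tag{14}$$

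*Proof.* Let $A_k$ be the Jacobian of $f(k,\cdot)$ at the origin, so that $\|A_k\|\le L_f$. In (12), put $\xi=tv$, divide by $t$ and let $t\downarrow0$. The chain rule gives

$$\|A_{k-1}\cdots A_j\|\le d\lambda^{k-j},\qquad k\ge j.\tag{15}$$

Next, for all $x,y\in\mathcal D$ and $s:=\max\{\|x\|,\|y\|\}$,

$$\|f(k,x)-f(k,y)-A_k(x-y)\|\le Ks\|x-y\|.\tag{16}$$

If $s\le r$, this is the mean value inequality, because the Jacobian is within $L_Js$ of $A_k$ on the segment from $x$ to $y$. If $s>r$, the left side is at most $2L_f\|x-y\|$, and $2L_f\le Ks$.

The hypotheses are preserved by a forward shift of time, so it suffices to prove (13) for $j=0$. Let $v_k:=\phi(k,0,\xi)-\phi(k,0,\zeta)$. By (12), both solutions lie in $\mathcal B(dr_d\lambda^k)$ at time $k$. Hence (16) gives

$$\|v_{k+1}-A_kv_k\|\le\varepsilon_k\|v_k\|,\qquad\varepsilon_k:=Kdr_d\lambda^k.$$

By variation of constants and (15),

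$$\|v_k\|\le\sigma_k:=d\lambda^k\|v_0\|+d\sum_{i=0}^{k-1}\lambda^{k-i-1}\varepsilon_i\|v_i\|.$$

This majorant satisfies $\sigma_{k+1}=\lambda\sigma_k+d\varepsilon_k\|v_k\|\le(\lambda+d\varepsilon_k)\sigma_k$. Using $1+t\le\exp(t)$, we conclude that

$$\|v_k\|\le d\|v_0\|\prod_{i=0}^{k-1}(\lambda+d\varepsilon_i)\le d\|v_0\|\lambda^k\exp\left(\frac d\lambda\sum_{i=0}^\infty\varepsilon_i\right)=C\lambda^k\|\xi-\zeta\|.\tag{17}$$

∎

Lemma 1 now gives the criterion.

**Corollary 2** (cf. [1, Cor. 2]). *Under the hypotheses of Theorem 2, the system (11) is E-δ-ISS in $\mathcal D$ with $c_0=c_w=C$, rate $\lambda$ and any radius.*

The rate cannot be improved in general, as $f(k,x)=\lambda x$ shows.

**Remark 3.** Suppose the Jacobian in Assumption 5.ii is only continuous at the origin, uniformly in $k$. This covers time-invariant dynamics that are $C^1$ near the origin, as in [1, Remark 1]. Then $Ks$ in (16) can be replaced by a bounded nondecreasing function of $s$ that tends to zero with $s$. The first inequality in (17) therefore holds with a sequence $\varepsilon_i\to0$ that is independent of the initial time and states. Consequently, Theorem 2 and Corollary 2 hold for every rate $\rho\in(\lambda,1)$, with a constant depending on $\rho$.

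**Remark 4.** Differentiability alone is not enough. On $[-1,1]$, let

$$f(x)=\frac x2+\frac{x^2}4\sin\frac{2\pi}x,\qquad f(0)=0.$$

This map has a bounded derivative everywhere and satisfies $|f(x)|\le\frac34|x|$. However, $f(2^{-i})=2^{-i-1}$ and $f'(2^{-i})=(1-\pi)/2<-1$ for all $i\ge1$. The derivatives of the iterates at $1/2$ are thus unbounded, and (13) fails. This illustrates the objection raised in [1, Remark 2] to the exponential part of [10, Thm. 12].

## V. Linear MPC – A Use Case

Consider the example of [1, Sec. V]. Let $(A,B)$ be stabilizable, let $Q,R\succ0$ be the stage cost weights, and let the terminal weight $P\succ0$ solve the associated Riccati equation. Let $\mathcal U_0$ be a compact convex input set with the origin in its interior. We regard the whole $N$-step plan $u\in\mathcal U:=\mathcal U_0^N$ as the input. With $S$ selecting its first block, the plant is $x_{k+1}=Ax_k+BSu_k$ and the stage cost is $\|x\|_Q^2+\|Su\|_R^2$.

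The predicted cost has the form $x^\top Wx+2u^\top Gx+u^\top Hu$ with $H\succ0$. Let $\mu^\star(x)$ be its minimizer over $\mathcal U$, and let $\psi(x)$ be the square root of the minimum. We use the following known facts; see [15] and the summary in [1, Sec. V].

- For all $x$, $\|x\|_P\le\psi(x)\le\|x\|_W$.
- There are $r_N>0$ and $\beta\in(0,1)$ such that, on $\Gamma:=\{x:\psi(x)\le r_N\}$, the map $\mu^\star$ is Lipschitz and $\psi(f(x))\le\beta\psi(x)$.
- Let $h_\pm$ be the extreme eigenvalues of $H$. A projected gradient step of size $1/(h_++h_-)$ multiplies the distance to $\mu^\star(x)$ by at most $\eta:=(h_+-h_-)/(h_++h_-)$.

**Corollary 3.** *In this setting, let $u_k$ be obtained from $u_{k-1}$ by $\ell_k\ge1$ such steps at $x_k$, with $u_{-1}\in\mathcal U$. If the suboptimal trajectory starts and remains in $\Gamma$, then (6) holds with $a=0$, $\eta_k=\eta^{\ell_k}$, $\rho=\beta$ and $c_w=C$. Here $C$ is given by (14) with $\lambda=\beta$, $d=\|P^{-1/2}\|\|W^{1/2}\|$ and $L_J=0$.*

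*Proof.* By the first two facts, $\Gamma$ is a bounded, forward invariant neighborhood of the origin on which $f$ is Lipschitz and (12) holds with the stated constants. Near the origin, the unconstrained minimizer $-H^{-1}Gx$ is feasible, so $f$ is linear there. Assumption 5 thus holds with $L_J=0$, and Corollary 2 gives Assumption 1.iii with $\mathcal D^\star=\mathcal D^\mu=\Gamma$.

The rest of Assumption 1 holds because $\mu^\star$ is Lipschitz and time-invariant. The third fact gives Assumption 2. Assumptions 3 and 4 hold because the plant is linear and the costs are quadratic on bounded sets. Theorem 1 applies. ∎

Conditions on $\ell_k$ and on the initialization that keep the trajectory in $\Gamma$ are discussed in [1], [15]. We do not reprove them.

## VI. Conclusions

Under Assumptions 1–4, the suboptimality gap bound of [1] follows from a dissipation inequality whose storage function is linear in two scalar errors. Under Assumption 5, uniform exponential stability makes the difference of two solutions a summably perturbed solution of the linearization. This yields E-δ-ISS at the original rate. The gain (14) is explicit but can be large, and sharper estimates for specific benchmarks would make the cost bound more useful numerically.

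## Appendix

### Necessity of the Readings in Remark 1

All three examples are scalar, with $L=L_u=M_x=M_u=c_w=1$ and $\rho=\eta_k=1/2$, so that $\bar M=5$. Each drops one reading and satisfies the remaining hypotheses.

*Index of $a_k$.* Let $f_0=g=0$, $\mathcal D^\star=\mathcal D^\mu=\{0\}$ and $\mathcal U=[0,1]$. Take $\mu_0^\star=0$, $\mu_k^\star=1$ for $k\ge1$, $\nu=0$ and $u_k=1-2^{-k}$. Let $c_k(x,u)=1-u$, $F_T=0$ and $T=2$. The printed indexing permits $a_1=0$, which makes the right side of (6) zero. The gap is $1/2$.

*Domain of the costs.* Let $x_{k+1}=u_k$, $\mathcal U=\mathcal D^\star=[0,1]$ and $\mathcal D^\mu=(0,1]$. Take $\mu^\star=0$, $a=0$, $\nu=x_0=1$ and $u_k=2^{-k-1}$. Let $F_T=0$, and let $c_k$ equal $-1$ at $x=0$ and vanish elsewhere. The costs are Lipschitz on $\mathcal D^\mu$, and the right side of (6) is at most $10$ for every $T$. The gap is $T-1$.

*Disturbance radius.* Let $\mathcal D^\star=\mathcal D^\mu=\{0,1,11\}$, $\mathcal U=[0,2]$, $g=u$, $\mu^\star=0$ and $a=0$. Let $f_0$ map $1$ to $11$ and every other point to $0$. For $r_w=1/2$, the only disturbance admitted by Definition 1 is zero. Every unperturbed solution reaches $0$ within two steps, so (5) holds with $c_0=22$.

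Take $\nu=2$, $\mu_0(0)=1$, and $\mu_k(x)=0$ otherwise. From $x_0=0$ this gives $x_1=1$ and $x_2=11$. With $c_k=0$, $F_T(x)=|x|$ and $T=2$, the right side of (6) is $10$. The gap is $11$.
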